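\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Optimal Batch Allocation for Shuffle-Private Learning with Users Who Speak Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shuffle protocols aim to give the accuracy of central differential privacy without a trusted curator. If every user can speak twice, they reproduce any central learner while tolerating any colluding minority. We study sequentially interactive protocols, in which every user speaks once. For each allocation of users to $r$ nested shuffled batches, we identify a quantity, the tolerance, that governs what can be learned. When the coalition is smaller than the tolerance, every central algorithm can be simulated with statistical security. When it exceeds the tolerance by a constant fraction of the users, agnostic learning of $d$-bit parities requires $2^{\Omega(d/r)}$ users for negligible $\delta$, although a curator needs $O(d)$. We then show that a step-wise allocation, whose batch sizes form an arithmetic progression, uniquely maximizes the tolerance. As a result, the exact collusion threshold for $r$ batches is a fraction $(r-1)/(2r-1)$ of the users. For conventional disjoint batches the threshold is zero, however many batches are used.
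\end{abstract}

\begin{IEEEkeywords}
Agnostic learning, batch allocation, collusion, differential privacy, shuffle model.
\end{IEEEkeywords}

\section{Introduction}
Much of the data used for machine learning is held on personal devices, and differential privacy \cite{DMNS} is the standard guarantee offered to its owners. What can be learned under this guarantee depends on who is trusted. A trusted curator can learn any finite hypothesis class from a number of examples logarithmic in its size. If each user must instead randomize its own example, learning parities already takes exponentially many users \cite{KLNRS}.

The shuffle model \cite{Prochlo,CSUZZ} lies between these extremes. Users hand their messages to a shuffler, which releases them in random order once a batch is complete. Bitansky \emph{et al.} \cite{BEGI} recently showed that one batch can reproduce any central algorithm, provided that no user shares its view with the server. In a large deployment, however, the server may observe many of the devices, so privacy should also hold under collusion.

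Collusion changes the answer. Building on \cite{BCJM}, Cheu and Ullman \cite{CU} proved that a one-batch protocol that stays private without the help of a constant fraction of the users needs $\Omega(2^{d/2})$ examples to learn $d$-bit parities agnostically; see also \cite{NY}. In contrast, Beimel \emph{et al.} \cite{BHNS} proved that if the same users take part in two rounds, then every central algorithm can be simulated against any colluding minority.

Devices in federated systems often appear once and do not return. This has motivated sequentially interactive protocols, in which each user speaks once after seeing the outputs of earlier batches. They have been applied to convex optimization \cite{CJMP} and bandits \cite{TKMS21}, and their limits are raised as an open question in the survey \cite{Cheu}. Tenenbaum \emph{et al.} \cite{TKMS23} allowed batches to overlap, with a separate encoder for each batch, and studied continual summation and linear bandits without collusion. These works leave open whether users who speak once can simulate every central learner under collusion, and if so, against how many colluders.

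A related line of work in cryptography studies computation by short-lived parties \cite{HLP,YOSO,Fluid}. The closest to our setting is the stateful aggregation of Ball \emph{et al.} \cite{Ball}, which opens linear functions of a hidden state under a lattice assumption. These protocols use public keys or private channels to later participants. In our setting there is no such setup, and a user never receives anything that the server does not know.

Our starting point is the step-wise batch allocation of Song and Jeon \cite{SJ}. They give wireless devices batch sizes in arithmetic progression, so that batches that start together finish one after another, and they prove this optimal for time-division access. We apply the same staggering to shuffled batches. When a short batch finishes, the users who are still to join the longer batches can react to its output, while the secrets of earlier users remain hidden inside those longer batches. This can replace a second round. Our results are the following.
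\begin{itemize}
\item For $n$ users and batch sizes $B_1<\dots<B_r=n$, with $B_0=0$, we define the tolerance
\begin{align}
\tau(\B)=\min_{1\le j\le r}\max\Big\{n-B_j,\ \frac{n-B_j+B_{j-1}}{2}\Big\}. \label{eq:tau}
\end{align}
Every central algorithm is shown to be simulable against fewer than $\tau(\B)$ colluders, with no computational assumption.
\item A matching converse is proved for every allocation. Against $\tau(\B)+16\alpha n+3$ colluders, learning parities to accuracy $\alpha$ needs $2^{\Omega(d/r)}$ users when $\delta\le n^{-r}/4$. For disjoint batches, $16\alpha n+3$ colluders force $\Omega(2^{d/2})$ users when $\delta\le 1/(4n)$, for any number of batches.
\item The step-wise allocation $B_j=(r-1+j)\Delta$ is shown to be the unique maximizer of the tolerance. Hence the collusion threshold for $r$ batches is exactly $(r-1)/(2r-1)$. In particular, users who speak once can tolerate any fixed fraction below one half, but no fixed number of batches handles all such fractions.
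\end{itemize}

Section~\ref{sec:model} defines the model. Section~\ref{sec:sim} gives the simulation and Section~\ref{sec:lb} the converse. Section~\ref{sec:opt} optimizes the allocation, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:model}
\subsection{Shuffle Protocols with Users Who Speak Once}
Write $[t]=\{1,\dots,t\}$. There is one server, and users $1,\dots,n$ speak in this order. User $i$ holds an input $x_i$ and private coins, which together are denoted by $\xi_i$. The coins of different parties are independent and take countably many values.

A \emph{batch allocation} is a list $\B$ of integers $0=B_0<B_1<\dots<B_r=n$, fixed in advance. Batch $j$ accepts messages from the users in $[B_j]$. Right after user $B_j$ has spoken, the multiset of messages in this batch is published. Let $Z_0$ be the coins of the server, and let $Z_j$ consist of $Z_0$ and the outputs of batches $1,\dots,j$.

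We call $S_j=[B_j]\setminus[B_{j-1}]$ the $j$th \emph{segment}. A user $i\in S_j$ computes from $(Z_{j-1},\xi_i)$ a finite multiset of messages for each of the batches $j,\dots,r$. It sends them all at once and leaves. Its messages to different batches may depend on the same coins. The final output is a function of $Z_r$.

\begin{remark}
Nested batches lose no generality. A batch with an arbitrary membership is obtained by letting the other users send nothing to it, and batches that close together can be merged by labeling their messages. The conventional sequential model is the case of \emph{disjoint batches}, in which users in $S_j$ send only to batch $j$. \hfill$\lozenge$
\end{remark}

As in \cite{BHNS}, all parties follow the protocol, but a coalition $C\subseteq[n]$ shows its inputs and coins to the server. Its \emph{view} is $(Z_r,\xi_C)$. The protocol is \emph{$(\varepsilon,\delta)$-private against $c$ colluders}, where $0\le c<n$ is an integer, if
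\begin{align}
\Pr_x[(Z_r,\xi_C)\in\mathcal{E}]\le e^{\varepsilon}\Pr_{x'}[(Z_r,\xi_C)\in\mathcal{E}]+\delta \label{eq:dp}
\end{align}
for every $C$ with $|C|\le c$, every event $\mathcal{E}$, and all inputs $x,x'$ that differ at one user outside $C$.

\subsection{Simulation and Learning}
A \emph{central algorithm} on $N\le n$ inputs is a function $f(x;\omega)=f(x_1,\dots,x_N;\omega)$ between finite sets, where $\omega$ is a uniformly random bit string. A protocol \emph{simulates $f$ against $c$ colluders with error $\eta$} if two conditions hold. First, its output on each $x$ has exactly the law of $f(x;\omega)$. Second, for each $C$ with $|C|\le c$ there is a randomized map $\mathrm{Sim}_C$ such that, for each $x$, the view is within total variation distance $\eta$ of $\mathrm{Sim}_C(x_C,f(x;\omega))$. By post-processing, if $f$ is $(\varepsilon,\delta)$-differentially private, then the protocol is $(\varepsilon,\delta+(1+e^\varepsilon)\eta)$-private against $c$ colluders.

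For the converse we use a standard learning task. The inputs are independent examples $(a,b)\in\{\pm1\}^d\times\{\pm1\}$ from an unknown distribution. For $v\subseteq[d]$, let $\chi_v(a)=\prod_{l\in v}a_l$. A protocol \emph{learns parities to accuracy $\alpha$} if, for every distribution, with probability at least $2/3$ it outputs $h:\{\pm1\}^d\to\{\pm1\}$ such that
\begin{align}
\Pr[h(a)\ne b]\le\min_v\Pr[\chi_v(a)\ne b]+\alpha. \label{eq:learn}
\end{align}
The hypothesis need not be a parity. A curator achieves this $\varepsilon$-privately with $O(d/\alpha^2+d/(\alpha\varepsilon))$ examples \cite{KLNRS}.

Our aim is to find, for each $r$, the largest fraction $c/n$ up to which central algorithms can be simulated, and the allocation that attains it.

\section{Simulation of Central Algorithms}\label{sec:sim}
We first collect three known tools, with short proofs in the form that we need. The first is the split-and-mix method of \cite{IKOS}, which turns a batch into an adder.

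\begin{lemma}\label{lem:add}
Suppose that each of at most $n$ users holds a bit and sends $s\ge1$ bits that are uniform subject to having that bit as their parity. For two assignments of the users' bits with the same total parity, the laws of the resulting multiset are within total variation distance $n2^{-s}$.
\end{lemma}
\begin{IEEEproof}
The multiset is determined by its number of ones. For a user holding $u$, the generating function of this number is
\[
\Big(\frac{1+z}{2}\Big)^s+(-1)^u\Big(\frac{1-z}{2}\Big)^s .
\]
Flipping the bits of two users changes the product of their generating functions by $0$ or $\pm4((1-z^2)/4)^s$. The coefficients of this change have absolute sum at most $4\cdot2^{-s}$. Thus a double flip moves the law by at most $2^{1-s}$, and at most $n/2$ double flips are needed.
\end{IEEEproof}

Let $\F$ be the smallest field of characteristic two with more than $n$ elements. Let $\mathcal{M}$ be the set of $\sigma\times\sigma$ matrices over $\F$ with ones on the subdiagonal and zeros below it. The second tool is the randomized encoding of Ishai and Kushilevitz \cite{IK}.

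\begin{lemma}\label{lem:ik}
(a) Every function $\F^k\to\F$ equals $\det\Lambda(\cdot)$ for some $\sigma$ and some affine map $\Lambda:\F^k\to\mathcal{M}$. An algebraic branching program with $\sigma+1$ vertices gives such a map.

(b) Let $M\in\mathcal{M}$, and let $R,R'$ be independent uniform upper triangular matrices with unit diagonal. Then $RMR'$ is uniform on $\{M'\in\mathcal{M}:\det M'=\det M\}$.
\end{lemma}
\begin{IEEEproof}
Every function on $\F^k$ is a sum of monomials, so it has a branching program. This is an acyclic graph with affine edge weights whose value is the total weight of the paths from its first vertex to its last. Let $A$ be its strictly upper triangular weight matrix. The value is the top right entry of $(I-A)^{-1}$. By Cramer's rule, it is the determinant of $I-A$ without its first column and last row. This proves (a).

For (b), the maps $M\mapsto RMR'$ form a group that preserves $\mathcal{M}$ and the determinant. For $l=1,\dots,\sigma-1$ in turn, add multiples of row $l+1$ to earlier rows to clear column $l$ above the subdiagonal. Then use these columns to clear the last column below its first entry. The remaining entry equals $\det M$. Hence the group is transitive on each level set of the determinant, which proves (b).
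\end{IEEEproof}

Encode the inputs and coins of $f$ as vectors over $\F$, so that $\omega$ is a uniform vector, and encode its output in $\F^q$. We apply Lemma~\ref{lem:ik} to each output coordinate. Thus $M$ will denote a $q$-tuple of matrices and $\det M\in\F^q$. Let $\rho$ list the free entries of the $2q$ triangular matrices, and write $\rho\cdot M$ for the tuple of products $RMR'$. Each entry of $\rho\cdot M$ is a fixed bilinear function of $(1,\rho,\rho\otimes\rho)$ and $M$.

The third tool combines polynomial sharing \cite{BGW} with Beaver's multiplication triples \cite{Beaver}. A \emph{register} on $[t]$ is a vector over $\F$ that is a sum of contributions from users in $[t]$, each known to its user when that user speaks. Concatenations and fixed linear images of registers are registers. Fix distinct nonzero $\beta_1,\dots,\beta_n\in\F$. Given a register $u$ on $[t]$ and $0\le k<t$, let each user $i\le t$ draw fresh uniform vectors $g_{i,1},\dots,g_{i,k},p_i$ of the same length as $u$. Define
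\begin{align}
U(\beta)&=u+\sum_{l=1}^k\beta^l\sum_{i\le t}g_{i,l},\nonumber\\
D&=\big(U(\beta_i)-p_i\big)_{i\le t}. \label{eq:share}
\end{align}
We call $D$ a \emph{degree-$k$ sharing} of $u$, with \emph{pads} $p_i$. The \emph{table} of two sharings with pads $p_i$ and $p_i'$ is
\[
T=(p_i,\ p_i',\ p_i\otimes p_i')_{i\le t}.
\]
Both $D$ and $T$ are registers on $[t]$. Users outside the coalition are called honest.

\begin{lemma}\label{lem:share}
(a) If $|C\cap[t]|\le k$, then $D$ is uniform, conditionally on all coins except those that honest users draw for this sharing.

(b) Let $D,D'$ be sharings of $u,u'$ with degrees $k+k'<t$. Then $(u,u',u\otimes u')$ is an affine function of their table, and this function is determined by $(D,D')$.
\end{lemma}
\begin{IEEEproof}
For (a), the conditioning fixes $u$. Since $t>k$, some user in $[t]$ is honest, so the $k$ nonconstant coefficients of $U$ are independent and uniform. The values of $U$ at the at most $k$ nonzero points $\beta_i$, $i\in C\cap[t]$, are therefore independent and uniform. Every other entry of $D$ is masked by its own honest pad.

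For (b), we have $U(\beta_i)=D_i+p_i$ and $U'(\beta_i)=D_i'+p_i'$. These two vectors and their tensor product are affine in $T$. The polynomials $U$, $U'$ and $U\otimes U'$ have degree less than $t$, so interpolation expresses their values at zero as fixed linear combinations of their values at $\beta_1,\dots,\beta_t$.
\end{IEEEproof}

We now describe the protocol. It repeatedly rerandomizes an encoding of the output of $f$, once per segment. A whole segment may collude, so no single rerandomization is safe to publish. We therefore keep the result of each one hidden and use it as the input of the next. The result of level $j$ is then exposed only if all users after $B_j$ collude. In that case the coalition has at most
\begin{align}
c_j=c-(n-B_j) \label{eq:cj}
\end{align}
other members. Hence the randomness of level $j$ needs only degree $c_j$, while the data needs degree $c$. Multiplying them takes $c+c_j+1$ users rather than $2c+1$, and this saving is what reaches the tolerance.

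Indeed, by \eqref{eq:tau}, the condition $c<\tau(\B)$ says exactly that
\begin{align}
c_j<0\quad\text{or}\quad B_{j-1}>c+c_j\qquad\text{for every } j\in[r]. \label{eq:cond}
\end{align}
Since $B_0=0$, this forces $c_1<0$, while $c_r=c\ge0$. Thus $j_0=\max\{j:c_j<0\}$ satisfies $1\le j_0<r$. Algorithm~\ref{alg} states the protocol in terms of registers.

\begin{algorithm}[t]
\caption{Simulation with nested batches}\label{alg}
\begin{algorithmic}[1]
\State $\omega\gets$ sum of uniform vectors from the users in $[B_{j_0}]$.
\State $y_{j_0}\gets(x_1,\dots,x_N,\omega)$.
\State $\Lambda_{j_0}\gets$ an affine map with $\det\Lambda_{j_0}=f$ (Lemma~\ref{lem:ik}).
\For{level $j=j_0+1,\dots,r$, with all sharings on $[B_{j-1}]$}
\State $\rho_j\gets$ sum of uniform vectors from the users in $[B_{j-1}]$.
\State $D_j^1,D_j^2\gets$ two degree-$c_j$ sharings of $\rho_j$.
\State $T_j'\gets$ table of $D_j^1$ and $D_j^2$.
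\State $D_j^3\gets$ degree-$c_j$ sharing of $T_j'$.
\State $D_j^4\gets$ degree-$c$ sharing of $y_{j-1}$.
\State $T_j\gets$ table of $D_j^3$ and $D_j^4$.
\State Batch $j-1$ publishes $D_j=(D_j^1,D_j^2,D_j^3,D_j^4)$.
\State $\Lambda_j\gets$ the public affine map in \eqref{eq:lambda}.
\State Each $i\in S_j$ draws a mask $\mu_i$ uniformly from the kernel of the linear part of $\Lambda_j$.
\State $y_j\gets T_j+\sum_{i\in S_j}\mu_i$.
\EndFor
\State Batch $r$ publishes $y_r$. The server outputs $\det\Lambda_r(y_r)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sim}
Let $c<\tau(\B)$ and $0<\eta<1$. Every central algorithm on $N\le B_{j_0}$ inputs, and in particular on $N\le B_1$ inputs, can be simulated with allocation $\B$ against $c$ colluders with error $\eta$. If the input, coin and output lengths of $f$ and the sizes of its branching programs are at most $\sigma$, each user sends $(n\sigma)^{O(r)}\log(2/\eta)$ bits.
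\end{theorem}
\begin{IEEEproof}
We first suppose that each batch publishes only the sum of the vectors sent to it.

\emph{Correctness.} Let $j>j_0$. By \eqref{eq:cond}, $B_{j-1}>c+c_j\ge2c_j\ge0$, so Lemma~\ref{lem:share}(b) applies to both tables. Set $M_{j-1}=\Lambda_{j-1}(y_{j-1})$. The pair $(\rho_j,\rho_j\otimes\rho_j)$ is affine in $T_j'$. Hence $\rho_j\cdot M_{j-1}$ is affine in $(T_j',y_{j-1},T_j'\otimes y_{j-1})$, which is in turn affine in $T_j$. Composing these maps gives an affine map $\Lambda_j$, determined by $\Lambda_{j-1}$ and $D_j$, with
\begin{align}
\Lambda_j(T_j)=\rho_j\cdot M_{j-1}. \label{eq:lambda}
\end{align}
The masks do not change this value, so $M_j=\Lambda_j(y_j)=\rho_j\cdot M_{j-1}$. Therefore $\det M_r=\det M_{j_0}=f(x;\omega)$.

Each user needs to speak only once. The masks of $S_j$ require $\Lambda_j$, which is known after batch $j-1$. No other random choice depends on the transcript, and all vector lengths are fixed in advance. By induction, $y_j$ and $D_{j+1}$ are registers on $[B_j]$, so batch $j$ can publish what is asked of it. Batches before $j_0$ are left empty.

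\emph{Privacy.} Fix $x$ and $C$ with $|C|\le c$. Generate each mask by applying a projection determined by $\Lambda_j$ to a uniform vector, so that all underlying coins are independent and uniform. Let $E_{j_0}$ be the coalition's contributions to $\omega$. For $j>j_0$, let $E_j$ consist of $D_j$ and the coalition's coins of level $j$. The view is $(x_C,E_{j_0},\dots,E_r,y_r)$.

Since $B_{j_0}>c$, an honest user contributes to $\omega$, so $E_{j_0}$ is independent of $\omega$. For $j>j_0$, the sharings $D_j^1,D_j^2,D_j^3$ depend only on coins of level $j$, and not on those drawn for $D_j^4$. Lemma~\ref{lem:share}(a) applies to $D_j^4$, which has degree $c$. Thus $E_j$ is independent of all coins of lower levels, and its law does not depend on $x$. Consequently, $(E_{j_0},\dots,E_j)$ is independent of $\omega$ and can be sampled without knowing $x$.

Now let $S_k$ be the last segment containing an honest user. All users after $B_k$ belong to $C$, so
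\[
0\le|C\cap[B_k]|\le c_k ,
\]
and in particular $k>j_0$. Condition on all coins of levels below $k$ and on the coalition's coins of level $k$. Then $\rho_k$ is uniform, because $B_{k-1}>c$. Moreover, Lemma~\ref{lem:share}(a) now applies to all four sharings. Each of $D_k^1,\dots,D_k^4$ is uniform given $\rho_k$ and the preceding ones. Hence $\rho_k$ remains uniform when we also condition on $D_k$.

By Lemma~\ref{lem:ik}(b), $M_k$ is then uniform among the tuples with determinant $f(x;\omega)$. Since $S_k$ contains an honest user, the sum of its masks is uniform on the kernel, independently of $T_k$ and $M_k$. Thus, given $M_k$ as well, $y_k$ is uniform on $\Lambda_k^{-1}(M_k)$.

The simulator therefore samples $E_{j_0},\dots,E_k$, computes $\Lambda_k$, samples $M_k$ from the value $f(x;\omega)$, and samples $y_k$. The rest of the view is a function of $y_k$, $\Lambda_k$ and the fresh coins of levels above $k$. The simulator draws all of those coins itself. This reproduces the view exactly.

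\emph{Implementation by shuffling.} Let $L$ be the total number of published bits. Each user splits each bit of its contribution as in Lemma~\ref{lem:add}, with $s=\lceil\log_2(nL/\eta)\rceil$, and labels the pieces by their position. Addition in $\F$ is bitwise, so the sums are recovered exactly, and the protocol uses nothing else from the batches. Condition on all coins other than those used for splitting. The honest multisets at the $L$ positions are then independent. Each is within $n2^{-s}$ of a law determined by the honest users' total parity, which the coalition can compute from the view above. The coalition's own pieces can be sampled from that view as well. The total error is at most $\eta$.

Finally, $\rho_j$ and $T_j'$ have length $(n\sigma)^{O(1)}$. Hence each level multiplies the length of $y_j$ by $(n\sigma)^{O(1)}$, which gives the communication bound.
\end{IEEEproof}

\section{Analysis of the Required Number of Users}\label{sec:lb}
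We now show that a coalition slightly larger than the tolerance prevents learning. We use the hybrid argument and Fourier estimate of Cheu and Ullman \cite{CU}. That argument requires the honest users' messages to be independent of the target parity. With overlapping batches this fails, because honest users react to outputs that involve the coalition's examples. We handle this by exchanging the roles of the two sides, in the spirit of the partition arguments of secure computation \cite{CK}. If the honest users of the earlier batches are few enough to be a coalition themselves, then an induction shows that they know almost nothing about the target.

Throughout this section, fix a protocol that is $(\varepsilon,\delta)$-private against $c$ colluders, and set
\[
\kappa=\tfrac12\big(e^\varepsilon2^{-d/2}+\delta\big).
\]
The functions $\phi_v(a,b)=b\chi_v(a)$ have mean zero and are orthonormal under the uniform distribution. For $J\subseteq[n]$, let $P_{v,J}$ be the law of the execution with independent examples, where users in $J$ have density $1+\phi_v$ relative to uniform and all others are uniform. The law $Q=P_{v,\emptyset}$ does not depend on $v$. For a random object $Y$, let $\dist(Y;J,J')$ be the total variation distance between its laws under $P_{v,J}$ and $P_{v,J'}$, averaged over all $v$. Write $J_{>i}=J\setminus[i]$.

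\subsection{Changing One Example}
\begin{lemma}\label{lem:step}
Let $1\le j\le\ell\le r$. Partition $[B_\ell]$ into sets $A$ and $H$ with $|A|\le c$ and $H\subseteq[B_j]$. Let $i\in H$ and $J\subseteq A$, and put $H^-=H\cap[B_{j-1}]$ and $J^-=J\cap[B_{j-1}]$. Then
\begin{align}
&\dist\big((Z_\ell,\xi_A);J\cup\{i\},J\big)\nonumber\\
&\qquad\le\kappa+\tfrac12\dist\big((Z_{j-1},\xi_{H^-});J^-,\emptyset\big). \label{eq:step}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $Y=(Z_\ell,\xi_A)$. Users in $H$ read nothing beyond $Z_{j-1}$. Hence the list of multisets that they jointly send to batches $1,\dots,\ell$ is a function $W(Z_{j-1},\xi_H)$. This list can also be computed from $Y$, by removing the messages of $A$ from the batch outputs.

Fix a possible value of $Y$, and let $z_{j-1}$ and $w$ be the corresponding values of $Z_{j-1}$ and $W$. By induction over the batches, $Y$ takes this value if and only if $Z_0$ and $\xi_A$ take their specified values and $W(z_{j-1},\xi_H)=w$. Under $P_{v,J}$, the conditional law of $\xi_H$ given $Y$ is therefore its law under $Q$ conditioned on $W(z_{j-1},\xi_H)=w$. It follows that
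\[
G_v=\E_{P_{v,J}}[\phi_v(x_i)\mid Y]
\]
is a function of $(Z_{j-1},W)$, and that the same function gives the conditional mean under $Q$. In particular, $G_v$ is a function of $(Z_{j-1},\xi_H)$ with $|G_v|\le1$.

The density of $P_{v,J\cup\{i\}}$ relative to $P_{v,J}$ is $1+\phi_v(x_i)$. So the left side of \eqref{eq:step} is the average over $v$ of $\frac12\E_{P_{v,J}}|G_v|$. Replacing $P_{v,J}$ by $Q$ changes this average by at most $\frac12\dist((Z_{j-1},\xi_H);J,\emptyset)$. This equals the last term of \eqref{eq:step}, because users after $B_{j-1}$ do not affect $Z_{j-1}$ and $H\cap J=\emptyset$.

It remains to bound $\E_Q|G_v|$. Under $Q$, let $\pi(y\mid\zeta)$ be the probability that $Y=y$ given $x_i=\zeta$, and let $\bar\pi(y)=\E_\zeta\pi(y\mid\zeta)$. Averaging \eqref{eq:dp} for the coalition $A$ gives, for every $\zeta$,
\[
\sum_y\big(\pi(y\mid\zeta)-e^\varepsilon\bar\pi(y)\big)_+\le\delta .
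\]
With $\pi'=\min\{\pi,e^\varepsilon\bar\pi\}$, we obtain
\begin{align*}
\E_Q|G_v|&=\sum_y\big|\E_\zeta[\phi_v(\zeta)\pi(y\mid\zeta)]\big|\\
&\le\delta+\sum_y\big|\E_\zeta[\phi_v(\zeta)\pi'(y\mid\zeta)]\big|.
\end{align*}
By the Cauchy--Schwarz and Bessel inequalities, the average over $v$ of the term indexed by $y$ is at most $2^{-d/2}e^\varepsilon\bar\pi(y)$. Summing over $y$ shows that the average of $\E_Q|G_v|$ is at most $2\kappa$.
\end{IEEEproof}

\subsection{Changing Many Examples}
Fix an integer $m$ with $2\le m\le c-1$. Define $\Gamma_0=0$ and $\Gamma_\ell=m(\kappa+\Gamma_{\ell-1}/2)$. This sequence is nondecreasing, and $\Gamma_\ell\le m^\ell\kappa$ by induction.

\begin{lemma}\label{lem:prefix}
Let $0\le\ell\le r$ satisfy $B_\ell\le2c-m$. For disjoint sets $K,J\subseteq[B_\ell]$ with $|K|\le c-m$ and $|J|\le m$,
\[
\dist\big((Z_\ell,\xi_K);J,\emptyset\big)\le\Gamma_\ell .
\]
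\end{lemma}
\begin{IEEEproof}
We use induction on $\ell$. For $\ell=0$ the set $J$ is empty. For $\ell\ge1$ and $i\in J$, choose $A$ with
\[
K\cup J_{>i}\subseteq A\subseteq[B_\ell]\setminus\{i\},\qquad|A|=\min\{c,B_\ell-1\}.
\]
Its complement $H$ in $[B_\ell]$ has $\max\{B_\ell-c,1\}\le c-m$ members and is disjoint from $J_{>i}$. Lemma~\ref{lem:step} with $j=\ell$, followed by the induction hypothesis, gives
\[
\dist\big((Z_\ell,\xi_K);J_{>i}\cup\{i\},J_{>i}\big)\le\kappa+\Gamma_{\ell-1}/2 .
\]
The claim follows from the triangle inequality over $i\in J$.
\end{IEEEproof}

\begin{theorem}\label{thm:lb}
Let $d\ge5$. Suppose that a protocol with allocation $\B$ learns parities to accuracy $\alpha>0$ and is $(\varepsilon,\delta)$-private against $c$ colluders.

(a) If $c\ge\tau(\B)+16\alpha n+3$, then $n^r(e^\varepsilon2^{-d/2}+\delta)\ge1/2$.

(b) If the batches are disjoint and $c\ge16\alpha n+3$, then $n(e^\varepsilon2^{-d/2}+\delta)\ge1/2$.
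\end{theorem}
\begin{IEEEproof}
Set $m=\lfloor16\alpha n\rfloor+2$. In both cases $2\le m\le c-1<n$, and $\alpha<1/16$. Fix $J\subseteq[n]$ with $|J|\le m$. For $i\in J$ let $e_i=\dist(Z_r;J_{>i}\cup\{i\},J_{>i})$, so that $\dist(Z_r;J,\emptyset)\le\sum_{i\in J}e_i$.

In case (a) we have $c-m\ge\tau(\B)$. An index $j$ attaining the minimum in \eqref{eq:tau} therefore satisfies
\begin{align}
n-B_j\le c-m,\qquad n-B_j+B_{j-1}\le2(c-m). \label{eq:weak}
\end{align}
If $i>B_j$, apply Lemma~\ref{lem:step} with $\ell=r$, $H=[i]$, and the index of the segment containing $i$. Here $|A|=n-i\le c$, and no member of $J_{>i}$ lies in an earlier segment. Thus $e_i\le\kappa$.

If $i\le B_j$, choose $A'\subseteq[B_{j-1}]\setminus\{i\}$ of size $(B_{j-1}-c+m)_+$, which is possible since $c-m\ge1$. Put
\[
A=A'\cup J_{>i}\cup([n]\setminus[B_j]),\qquad H=[n]\setminus A .
\]
By \eqref{eq:weak}, $|A'|+n-B_j\le c-m$, so $|A|\le c$. Also $i\in H\subseteq[B_j]$, $|H\cap[B_{j-1}]|\le c-m$, and $B_{j-1}\le2c-m$. Lemma~\ref{lem:step} with $\ell=r$ and Lemma~\ref{lem:prefix} give $e_i\le\kappa+\Gamma_{j-1}/2$. Summing over $i$ yields
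\begin{align}
\dist(Z_r;J,\emptyset)\le\Gamma_j\le n^r\kappa. \label{eq:tva}
\end{align}

In case (b), let $i\in S_j$. Apply Lemma~\ref{lem:step} with $\ell=j$, taking both $A$ and the set of non-uniform users to be $J_{>i}\cap S_j$. The last term of \eqref{eq:step} vanishes, so the two laws of $Z_j$ are within $\kappa$ on average. Later batches contain only messages of users after $B_j$. For each $v$, the conditional law of $Z_r$ given $Z_j$ is therefore the same in the two hybrids. Thus $e_i\le\kappa$, and
\begin{align}
\dist(Z_r;J,\emptyset)\le n\kappa. \label{eq:tvb}
\end{align}

Finally, choose $v$ uniformly and draw all examples with density $1+4\alpha\phi_v$. Equivalently, put each user in $J$ independently with probability $4\alpha$ and run $P_{v,J}$. By Markov's inequality, $\Pr[|J|>m]\le1/4$. A hypothesis $h$ has error $\frac12-2\alpha\hat h(v)$, where $\hat h(v)=\E_a[h(a)\chi_v(a)]$. Hence \eqref{eq:learn} requires $\hat h(v)\ge1/2$. By Parseval's identity, each $h$ satisfies this for at most four sets $v$. Under $Q$ the output is independent of $v$, so this event has probability at most $4\cdot2^{-d}\le1/8$.

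It follows that the right side of \eqref{eq:tva}, or of \eqref{eq:tvb}, is at least $\frac23-\frac14-\frac18>\frac14$. Substituting the value of $\kappa$ proves both claims.
\end{IEEEproof}

\section{Optimal Batch Allocation}\label{sec:opt}
By Theorems~\ref{thm:sim} and~\ref{thm:lb}, it remains to maximize the tolerance. Two requirements compete in \eqref{eq:tau}. Many users must come after the first batch, yet the later segments must be short. Define
\[
\gamma_r=\frac{r-1}{2r-1}.
\]
We first bound the tolerance of every allocation.

\begin{proposition}\label{prop}
Every allocation with $r$ batches satisfies $\tau(\B)\le\gamma_rn$. Equality requires $B_j=(r-1+j)n/(2r-1)$ for all $j\in[r]$.
\end{proposition}
\begin{IEEEproof}
For $r=1$ we have $B_1=n$ and $\tau(\B)=0$. Let $r\ge2$ and assume that $\tau=\tau(\B)>0$, since otherwise the inequality is strict. The term $j=1$ in \eqref{eq:tau} equals $n-B_1$, so $n-B_1\ge\tau$. Let $k$ be the largest index with $n-B_k\ge\tau$, so that $1\le k<r$. For $j>k$, the second entry of the maximum in \eqref{eq:tau} must be at least $\tau$. This means $0<B_j-B_{j-1}\le n-2\tau$. Hence
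\[
\tau\le n-B_k\le(r-k)(n-2\tau)\le(r-1)(n-2\tau),
\]
which rearranges to $\tau\le\gamma_rn$. Equality forces $k=1$, $B_1=n-\tau$, and $B_j-B_{j-1}=n-2\tau=n/(2r-1)$ for all $j\ge2$.
\end{IEEEproof}

The equality case is an arithmetic progression with an offset, the same form as the time-division optimum of \cite{SJ}.

\begin{theorem}\label{thm:opt}
Let $r\ge2$ and $n=(2r-1)\Delta$ for a positive integer $\Delta$. The step-wise allocation
\begin{align}
B_j^{\mathrm{SW}}=(r-1+j)\Delta,\qquad j\in[r], \label{eq:sw}
\end{align}
is the unique $r$-batch allocation of maximum tolerance. With it, every central algorithm on at most $r\Delta$ inputs can be simulated against any $c<\gamma_rn$ colluders, with arbitrarily small error.
\end{theorem}
\begin{IEEEproof}
We have $n-B_1^{\mathrm{SW}}=(r-1)\Delta$. For $j\ge2$, the second entry of the maximum in \eqref{eq:tau} is $(n-\Delta)/2=(r-1)\Delta$. Thus the tolerance is at least $(r-1)\Delta=\gamma_rn$. Proposition~\ref{prop} gives optimality and uniqueness, and Theorem~\ref{thm:sim} gives the simulation.
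\end{IEEEproof}

\begin{corollary}\label{cor}
Fix $r\ge1$, $\varepsilon>0$ and $\gamma\in(0,1)$. Consider protocols with at most $r$ batches and $\lfloor\gamma n\rfloor$ colluders.

(a) If $\gamma<\gamma_r$, every central algorithm on $N$ inputs can be simulated with arbitrarily small error by fewer than $2N+2r$ users. In particular, for every fixed $\alpha>0$ and every $\delta>0$, parities can be learned $(\varepsilon,\delta)$-privately with $n=O(d)$.

(b) If $\gamma>\gamma_r$, every $(\varepsilon,\delta)$-private protocol with $\delta\le n^{-r}/4$ that learns parities to accuracy $(\gamma-\gamma_r)/32$ has $n=\Omega(2^{d/(2r)})$.
\end{corollary}
\begin{IEEEproof}
For (a), take $\Delta=\lceil N/r\rceil$ in Theorem~\ref{thm:opt}. The learner of \cite{KLNRS} has finitely many inputs and outputs, so finitely many random bits implement it to any desired total variation error. Choose that error and $\eta$ small enough for the given $\delta$. Neither choice affects $n$.

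For (b), let $\alpha=(\gamma-\gamma_r)/32$. The examples used at the end of the proof of Theorem~\ref{thm:lb} have joint density at most $2^n$ relative to uniform. Hence learning requires $2/3\le2^n\cdot4\cdot2^{-d}$, and so $n\ge d-3$. For large $d$ this gives $\lfloor\gamma n\rfloor\ge\gamma_rn+16\alpha n+3$. Since $\gamma_r$ increases with $r$, Proposition~\ref{prop} and Theorem~\ref{thm:lb}(a) apply, and they give $n^re^\varepsilon2^{-d/2}\ge1/4$.
\end{IEEEproof}

Equivalently, to tolerate a fraction $\gamma<1/2$, more than $(1-\gamma)/(1-2\gamma)$ batches suffice, and fewer do not.

\section{Numerical Examples}\label{sec:ex}
Table~\ref{tab} lists the collusion thresholds of three designs. The first row follows from Theorem~\ref{thm:lb}(b), and the others are exact evaluations of \eqref{eq:tau}. Most of the gain comes from letting staggered batches overlap. The offset in \eqref{eq:sw} gives a further gain, which is largest for small $r$.

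\begin{table}[h]
\centering
\caption{Threshold fraction of colluding users}\label{tab}
\begin{tabular}{lcccc}
\hline
Allocation & $r=2$ & $r=3$ & $r=5$ & $r=10$\\
\hline
Disjoint batches & $0$ & $0$ & $0$ & $0$\\
Nested, $B_j=jn/r$ & $1/4$ & $1/3$ & $2/5$ & $9/20$\\
Step-wise \eqref{eq:sw} & $1/3$ & $2/5$ & $4/9$ & $9/19$\\
\hline
\end{tabular}
\end{table}

For $n=1000$ and $r=3$, the optimal sizes are $(600,800,1000)$. They simulate any central algorithm on $600$ examples against $399$ colluders. The sizes $(700,850,1000)$ have tolerance $300$, because too few users follow the first batch. The sizes $(500,750,1000)$ have tolerance $375$, because the later segments are too long.

\section{Conclusion}\label{sec:con}
We determined how much collusion shuffle protocols can withstand while retaining the full power of a trusted curator, when each user speaks once. With $r$ batches the threshold is a fraction $(r-1)/(2r-1)$, and the step-wise allocation is the unique optimum. Below the threshold, every central learner is reproduced with about twice as many users. Above it, a task with linear central sample complexity becomes exponentially hard. Disjoint batches have threshold zero.

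Our results concern allocations fixed in advance and parties that follow the protocol. The converse for overlapping batches needs $\delta$ of order $n^{-r}$, and it does not decide the boundary case $\gamma=\gamma_r$. The simulation has polynomial communication for fixed $r$ and small branching programs, but may be exponential otherwise. Removing these restrictions is left open.

\end{document}
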